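\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{\large\bf An elementary proof of the convergence rate of deep learning for interval-censored case-cohort data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a case-cohort study with interval censoring, failure times are known only up to an interval and covariates are measured on only part of the cohort. For such data, Xiao and Long (2025) fit a transformation model with a deep neural network and a Bernstein polynomial, and derive a convergence rate from empirical process theory. We obtain the rate from Markov's inequality and one union bound, with no preliminary consistency theorem, chaining or peeling. The argument also gives an exponential tail bound, a smaller logarithmic factor and a wider range of polynomial degrees. As printed, the original theorem is false: counterexamples show that it needs restrictions on the degree and on the baseline hazard, and we prove it with these restrictions. Like the original proof, ours treats a uniformly bounded sieve. For the unbounded sieve we obtain the rate in a truncated distance.
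\end{abstract}

\section{Introduction}

When subjects are examined periodically, a failure can be located only between two visits. If the event is rare and covariates are expensive, such follow-up is often combined with the case-cohort design of \citet{Prentice}. \citet{ZZC} analyzed the resulting data under proportional hazards by a weighted sieve likelihood. \citet{XL} allowed a general transformation and an unknown covariate effect, which they estimated by the sparse networks of \citet{SH}. Their main result, Theorem~2 of that paper, is a convergence rate for this estimator.

Rates of this kind are usually derived from empirical process theory. As \citet{ZMW} did for right-censored data, Xiao and Long first prove consistency, using a Glivenko--Cantelli theorem and a separation argument. They then compute a bracketing integral, apply a maximal inequality that rests on chaining, and finish with a peeling theorem. \citet{SW} showed how maximal inequalities carry over to two-phase sampling. \citet{WZ} used an entropy integral and peeling for networks fitted to current status data. For unweighted likelihoods, \citet{YT} and \citet{Kaji} bounded the Hellinger error directly, again through bracketing integrals.

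An older and lighter device applies Markov's inequality to the square root of a likelihood ratio and sums over a discrete model \citep{BC,Zhang}. Upper envelopes, as in \citet{WS}, extend it to a continuum. Two things stand in its way here. The weighted criterion is not a likelihood, and the curvature condition of Xiao and Long is only local, which is why their proof begins with consistency.

In this paper we remove both obstacles. The inequality $f^v\le 1+v(f-1)$ for $0\le v\le1$ makes the sampling weight appear linearly, so that it averages out. Monotonicity of the transformation turns local curvature into a global bound, because moving a parameter toward the truth moves every survival probability toward the truth. Apart from textbook facts, the only result we quote is the network approximation theorem of \citet{SH}, which the original proof also quotes. We prove the covering and polynomial approximation bounds directly, with ideas from \citet{SH} and \citet{Lorentz}.

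Section~\ref{s:model} sets out the model and the estimator. Section~\ref{s:theory} states the results and explains where and why they differ from the printed theorem. Section~\ref{s:end} closes with some remarks. The conditions and proofs are in the Appendix.

\section{Model, Data and Estimation}\label{s:model}

A subject has a failure time $T$, a covariate $Z\in[0,1]^p$ and examination times $0=U_0<U_1<\dots<U_K<U_{K+1}=\infty$, where $U_1,\dots,U_K\in[c,u]$. Given $Z$, the examination schedule is independent of $T$. Let $(L,R]=(U_{J-1},U_J]$ be the interval containing $T$, and put $O=(K,U_1,\dots,U_K,J,Z)$. The covariate is measured, indicated by $\varphi=1$, with probability $\pi=p_s$ if $R=\infty$ and $\pi=p_s+(1-p_s)p_c$ otherwise, where $p_s,p_c\in(0,1]$ are known. The weight $w=\varphi/\pi$ therefore satisfies
\begin{equation}\label{weight}
0\le w\le 1/p_s,\qquad \E(w\mid O)=1.
\end{equation}
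The cohort consists of $n$ independent copies of $(O,w)$.

For a known transformation $G$ and a parameter $\theta=(\Lambda,g)$, the survival function is
\[
S_\theta(t,z)=\exp\{-G(\Lambda(t)e^{g(z)})\},\qquad t\in[c,u],
\]
with $S_\theta(0,z)=1$ and $S_\theta(\infty,z)=0$. Write $q_{\theta,k}=S_\theta(U_{k-1},Z)-S_\theta(U_k,Z)$ and $q_\theta(O)=q_{\theta,J}$. The weighted log-likelihood is $l_n^w(\theta)=\sum_{i=1}^n w_i\log q_\theta(O_i)$, where terms with $w_i=0$ are omitted.

The function $g$ is fitted by a network $g(z)=W_Hx_H+v_H$, where $x_0=z$ and $x_{h+1}=\max(W_hx_h+v_h,0)\in\mathbb R^{p_{h+1}}$ for $0\le h<H$, and $p_0=p$. Let $\mathcal G_D$ consist of the networks with all parameters in $[-1,1]$, at most $s$ nonzero entries in $(W_h,v_h)_{1\le h\le H}$, and $\|g\|_\infty\le D$. The function $\Lambda$ is fitted from the cone $\mathcal C_m$ of polynomials
\[
\Lambda(t)=\sum_{k=0}^m\phi_k\binom mk\Big(\frac{t-c}{u-c}\Big)^k\Big(\frac{u-t}{u-c}\Big)^{m-k},\qquad 0\le\phi_0\le\dots\le\phi_m .
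\]
For a fixed constant $D$, let $\tilde\theta=(\tilde\Lambda,\tilde g)$ be any maximizer of $l_n^w$ over
\[
\Theta_D=\{\Lambda\in\mathcal C_m:\phi_m\le D\}\times\mathcal G_D .
\]
The estimator is its centered version, which has the same survival function:
\begin{equation}\label{center}
\hat\theta=(\hat\Lambda,\hat g)=(\tilde\Lambda e^{\mu},\tilde g-\mu),\qquad \mu=\E\tilde g(Z).
\end{equation}
Expectations involving an estimator are taken over a new subject.

Xiao and Long define their estimator on $\Theta_\infty=\{\Lambda\in\mathcal C_m:\sum_k\phi_k\le M_n\}\times\mathcal G_\infty$, but their proof analyzes a maximizer with a fixed bound $D$, their equation (A.1). There the bound is placed on $\sum_k\phi_k$. That would force $\int_c^u\Lambda\le D(u-c)/(m+1)\to0$, so we place it on $\phi_m$.

\section{Theoretical Analysis}\label{s:theory}

Let $\mathcal H$ be the composite H\"older class of \citet{SH}. Its members are compositions $f_\ell\circ\dots\circ f_0:[0,1]^p\to\mathbb R$ of maps between cubes of fixed dimensions with endpoints in $[-B,B]$. Each coordinate of $f_l$ depends on at most $\tilde d_l$ variables and has $\alpha_l$-H\"older norm at most $B$. Put
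\[
\tilde\alpha_l=\alpha_l\prod_{k>l}\min(\alpha_k,1),\qquad
\gamma_n=\max_l n^{-\tilde\alpha_l/(2\tilde\alpha_l+\tilde d_l)}.
\]
For a function $a$ on $[c,u]$, extended by zero at $0$ and $\infty$, let $\|a\|_2^2=\E a^2(L)+\E a^2(R)$. For a function $b$ on $[0,1]^p$, let $\|b\|_{L^2}^2=\E b^2(Z)$. The distance to the true value $\theta_0=(\Lambda_0,g_0)$ is given by
\[
d^2(\theta,\theta_0)=\|\Lambda-\Lambda_0\|_2^2+\|g-g_0\|_{L^2}^2 .
\]
Let $r$ be the smoothness of $\Lambda_0$ and $\nu\in(0,1)$ the growth exponent of $m$. Theorem~2 of \citet{XL} asserts that
\begin{align}
d(\hat\theta,\theta_0)&=O_p(n^{-r\nu/2}+\gamma_n\log^2n),\label{first}\\
\|\hat g-g_0\|_{L^2([0,1]^p)}&=O_p(\gamma_n\log^2n).\label{second}
\end{align}

\begin{theorem}\label{t:main}
Under Conditions (C1)--(C6) of the Appendix there is a constant $C$ such that, for all large $n$ and every $x>0$, with probability at least $1-e^{-x}$,
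\begin{equation}\label{main}
d^2(\hat\theta,\theta_0)\le C\Big(m^{-r}+\gamma_n^2\log^3n+\frac{\sqrt m\,\log^{3/2}n+x}{n}\Big).
\end{equation}
In particular, let $m\asymp n^\nu$, and suppose that $\nu<2/(2r+1)$ or $m\le s^2$. Then \eqref{first} holds. If also $n^{-r\nu/2}=O(\gamma_n\log^2n)$, then \eqref{second} holds.
\end{theorem}

\begin{theorem}\label{t:unb}
Assume (C1)--(C6), and let $\tilde\theta$ maximize $l_n^w$ over $\Theta_\infty$, where $M_n\ge(m+1)\xi$ with $\xi$ as in (C5).
\begin{enumerate}
\item[(i)] If $\tilde\Lambda(u)+\|\tilde g\|_\infty=O_p(1)$, the $O_p$ conclusions of Theorem~\ref{t:main} hold.
\item[(ii)] Suppose instead that $m\le s$, $M_n\le e^n$ and $y\mapsto\exp\{-G(e^y)\}$ is Lipschitz on $\mathbb R$, as it is for proportional hazards and proportional odds. Then, for a suitable random shift $\mu$ in \eqref{center},
\[
\big\|\min(|\hat\Lambda-\Lambda_0|,1)\big\|_2+\big\|\min(|\hat g-g_0|,1)\big\|_{L^2}=O_p(m^{-r/2}+\gamma_n\log^{3/2}n).
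\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:ex}
The following failures occur under proportional hazards with $m\asymp n^\nu$, for the estimators of both Theorem~\ref{t:main} and Theorem~\ref{t:unb}(ii), whatever shift $\mu$ is used.
\begin{enumerate}
\item[(i)] For every $r\ge1$ and $\nu\in(2/(2r+1),1)$, \eqref{first} can fail under (C1)--(C6).
\item[(ii)] Even if $\nu<2/(2r+1)$ and $m+1\le s$, \eqref{second} can fail under (C1)--(C6).
\item[(iii)] Under the same two inequalities, \eqref{first} can fail if (C5) is relaxed to let $\Lambda_0'$ vanish at one point.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:main} is the corrected rate theorem, and its proof does not use the other two. It covers every degree treated by the original argument, whose Lemma~1 assumes $m+1\le s$ in the course of its proof. Theorem~\ref{t:ex} shows that the threshold $2/(2r+1)$ cannot be raised, that \eqref{second} needs a condition on the bias of the baseline, and that positivity of $\Lambda_0'$ cannot be dropped in general. Each failure is by a power of $n$ and persists for $m=\lfloor n^\nu/\log n\rfloor$, so it also occurs under the printed condition $m=o(n^\nu)$.

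Theorem~\ref{t:unb} concerns the passage from $\Theta_D$ to $\Theta_\infty$. Xiao and Long justify this by the almost sure finiteness of the error for each $n$, which does not provide a bound $D$ independent of $n$. We do not prove the untruncated rate on $\Theta_\infty$ without the hypothesis in part (i).

\section{Concluding Remarks}\label{s:end}

The proof uses the sampling design only through \eqref{weight}. It therefore applies to any independent second-phase sampling with known probabilities bounded away from zero. It needs one derivative of $G$ instead of three. It also applies to any member of $\Theta_D$ whose criterion is at least that of one deterministic approximant, so exact maximization is unnecessary. Whether the maximizer over $\Theta_\infty$ converges in the untruncated distance remains open. By Theorem~\ref{t:unb}(ii), under its hypotheses the only possible obstruction is large values on sets of vanishing probability.

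\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $\Pn$ for the sample average, and $S_0,q_0,q_{0,k}$ for the values at $\theta_0$. The letter $C$ denotes constants independent of $n$, and $a\lesssim b$ means $a\le Cb$. Throughout, $n$ is large. The regularity conditions are these.

\begin{enumerate}
\item[(C1)] $C_0\log n\le H\lesssim\log n$, $s\asymp n\gamma_n^2\log n$, and $n\gamma_n^2\lesssim p_h\lesssim n$ uniformly in $1\le h\le H$, with $C_0$ specified below. Also $m\to\infty$, $m\le n$ and $D\ge\max(\xi,B+1)$.
\item[(C2)] $g_0\in\mathcal H$ and $\E g_0(Z)=0$.
\item[(C3)] $Z$ has a density bounded away from zero on $[0,1]^p$.
\item[(C4)] $K\ge1$, $0<c<u<\infty$, and all gaps $U_{k+1}-U_k$ are at least some $\eta>0$.
\item[(C5)] $\Lambda_0\in C^r[c,u]$ for an integer $r\ge1$, and $\xi^{-1}<\Lambda_0<\xi$ for a constant $\xi$. It is strictly increasing, with $\Lambda_0'>0$ if $r\ge3$. The function $G\in C^1[0,\infty)$ is strictly increasing, and $G(0)=0$.
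\item[(C6)] $\E\{w\log(q_0/q_\theta)\}\gtrsim d^2(\theta,\theta_0)$ for all continuous pairs $\theta=(\Lambda,g)$ in a sup-norm neighborhood of $\theta_0$ with $\Lambda$ nondecreasing and $\E g(Z)=0$.
\end{enumerate}

These follow the conditions of \citet{XL}, with additions that their proof uses without stating. Their approximation step needs lower bounds on $H$, $s$ and $m$; for instance, it replaces $m^{-r/2}$ by $n^{-r\nu/2}$. It also needs $\Lambda_0'>0$ in general, by Theorem~\ref{t:ex}(iii). Their inequality (A.4) needs interval probabilities bounded away from zero and smoothness of $G$ on the range of its argument. Condition (C6) is implied by the same requirement on a $d$-neighborhood.

We quote the following approximation result \citep[proof of Theorem~1]{SH}. There is $C_0$, depending only on $\mathcal H$, such that under (C1)
\begin{equation}\label{net}
\sup_{f\in\mathcal H}\ \min_{g\in\mathcal G_D}\|g-f\|_\infty\lesssim\gamma_n .
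\end{equation}

By (C4), $K\le u/\eta$. By (C4), (C5) and compactness, all $q_{0,k}$ are at least some $2\kappa>0$. The map $\theta\mapsto S_\theta$ is Lipschitz in sup-norm on bounded sets, so all $q_{\theta,k}\ge\kappa$ on a sup-norm neighborhood $\mathcal N$ of $\theta_0$. Define
\[
\rho^2(\theta)=\E\max_{1\le k\le K}\{S_\theta(U_k,Z)-S_0(U_k,Z)\}^2 .
\]
Given $Z$ and the schedule, $J=k$ has probability $q_{0,k}$. Hence
\begin{align}
2-2\E\sqrt{q_\theta/q_0}&=\E\sum_k(\sqrt{q_{\theta,k}}-\sqrt{q_{0,k}})^2\ \ge\ \rho^2(\theta)&&\text{for all }\theta,\label{hell}\\
\E(q_0/q_\theta)-1&=\E\sum_k(q_{\theta,k}-q_{0,k})^2/q_{\theta,k}\ \le\ C\rho^2(\theta)&&\text{for }\theta\in\mathcal N.\label{chi}
\end{align}
For the inequality in \eqref{hell}, bound each difference of survival probabilities by $\frac12\sum_k|q_{\theta,k}-q_{0,k}|$ and apply Cauchy--Schwarz. The one in \eqref{chi} follows from $q_{\theta,k}\ge\kappa$ and $K\le u/\eta$.

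\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $f(O)$ be positive and integrable. Since $0\le p_sw\le1$, concavity gives $f^{p_sw}\le1+p_sw(f-1)$. By \eqref{weight}, $\E f^{p_sw}\le\exp\{p_s(\E f-1)\}$. Markov's inequality for $\prod_if(O_i)^{p_sw_i}$ now shows that, with probability at least $1-e^{-y}$,
\begin{equation}\label{markov}
\Pn(w\log f)\le\E f-1+\frac{y}{np_s}.
\end{equation}

By \eqref{net} and Lemma~\ref{l:approx} below, there is a deterministic $\theta_*\in\Theta_D\cap\mathcal N$ with $\rho(\theta_*)\lesssim m^{-r/2}+\gamma_n$. Take $\theta_1,\dots,\theta_N$ and $\delta=Cn^{-2}$ from Lemma~\ref{l:cover}, and put $\bar q_j=q_{\theta_j}+2\delta$. For every $\theta\in\Theta_D$, some $j$ then satisfies $q_\theta\le\bar q_j\le q_\theta+4\delta$.

Set $y=x+\log(N+1)$. With probability at least $1-e^{-x}$, \eqref{markov} holds simultaneously for $f=q_0/q_{\theta_*}$ and all $f=(\bar q_j/q_0)^{1/2}$. On this event, choose $j$ for $\tilde\theta$. Since $l_n^w(\tilde\theta)\ge l_n^w(\theta_*)$,
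\begin{align*}
0&\le2\Pn\big(w\log\sqrt{\bar q_j/q_0}\,\big)+\Pn\big(w\log(q_0/q_{\theta_*})\big)\\
&\le\Big\{2\E\sqrt{q_{\tilde\theta}/q_0}-2+C\sqrt\delta\Big\}+\big\{\E(q_0/q_{\theta_*})-1\big\}+\frac{3y}{np_s}.
\end{align*}
By \eqref{hell} and \eqref{chi}, this gives
\begin{equation}\label{oracle}
\rho^2(\hat\theta)=\rho^2(\tilde\theta)\le C\rho^2(\theta_*)+C\,\frac{1+x+\log N}{n}.
\end{equation}
Now $\hat\Lambda\le De^D$, $|\hat g|\le2D$ and $\E\hat g(Z)=0$, so Lemma~\ref{l:curv} gives $d(\hat\theta,\theta_0)\lesssim\rho(\hat\theta)$. Inserting the bounds on $\rho(\theta_*)$ and $\log N$ proves \eqref{main}.

Let $m\asymp n^\nu$. The term $n^{-1}\sqrt m\log^{3/2}n$ is $O(m^{-r})$ if $\nu<2/(2r+1)$, and $O(\gamma_n^2\log^3n)$ if $m\le s^2$. This proves \eqref{first}. Under the additional hypothesis, \eqref{second} follows from \eqref{first} and (C3).
\end{proof}

Three lemmas complete the argument. The first takes the place of a consistency proof.

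\begin{lemma}\label{l:curv}
Fix $A\ge1$ and write $[x]=\max\{-A,\min(x,A)\}$. For a continuous pair $\theta=(\Lambda,g)$ with $\Lambda\ge0$ nondecreasing, put $a=[\log(\Lambda/\Lambda_0)]$ and $b=[g-g_0]$. If $\E b(Z)=0$, then
\[
\|a\|_2^2+\|b\|_{L^2}^2\le C_A\,\rho^2(\theta).
\]
Consequently, $d(\theta,\theta_0)\lesssim\rho(\theta)$ on every uniformly bounded set of such pairs with $\E g(Z)=0$.
\end{lemma}

\begin{proof}
Let $\theta'=(\Lambda_0e^{\tau a},g_0+\tau b)$, where $0<\tau\le1$. The function $\Lambda_0e^a$ is the pointwise median of $e^{-A}\Lambda_0$, $\Lambda$ and $e^A\Lambda_0$, so it is continuous and nondecreasing. The same is then true of $\Lambda_0e^{\tau a}=\Lambda_0^{1-\tau}(\Lambda_0e^a)^\tau$. As $|a|,|b|\le A$, we can fix $\tau$, independently of $\theta$, so that (C6) and \eqref{chi} apply to $\theta'$.

The map $[\,\cdot\,]$ is odd, nondecreasing and $1$-Lipschitz. Hence $[x]+[y]=[x]-[-y]$ lies between $0$ and $x+y$, also when $x=-\infty$. Thus $\tau\{a(t)+b(z)\}$ lies between $0$ and $\log(\Lambda/\Lambda_0)(t)+(g-g_0)(z)$. Since $S_\theta$ is a monotone function of $\log\Lambda+g$, it follows that $S_{\theta'}$ lies between $S_0$ and $S_\theta$ at every point. Using (C6), $\log x\le x-1$ and \eqref{chi}, we obtain
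\[
\|a\|_2^2+\|b\|_{L^2}^2\lesssim d^2(\theta',\theta_0)\lesssim\E\log(q_0/q_{\theta'})\lesssim\rho^2(\theta')\le\rho^2(\theta).
\]

On a bounded set, choose $A$ with $|g-g_0|\le A$ and $\Lambda\le e^A\Lambda_0$. Then $b=g-g_0$. At each point, either $\Lambda=\Lambda_0e^a$, or $a=-A$ and $0\le\Lambda\le\Lambda_0$. In both cases $|\Lambda-\Lambda_0|\le\xi e^A|a|$.
\end{proof}

The second lemma counts rounded parameters. The network count follows \citet[Lemma~5]{SH}. That Bernstein polynomials have about $\sqrt m$ effective parameters is familiar from \citet{KV}; we show it by Bernstein's classical contour shift.

\begin{lemma}\label{l:cover}
There are $\theta_1,\dots,\theta_N\in\Theta_D$, with $\log N\lesssim s\log^2n+\sqrt m\log^{3/2}n$, such that $\min_j\|S_\theta-S_{\theta_j}\|_\infty\le Cn^{-2}$ for every $\theta\in\Theta_D$.
\end{lemma}

\begin{proof}
It suffices to partition each factor of $\Theta_D$ into cells of sup-norm diameter $O(n^{-2})$.

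Set to zero the parameters of first-layer units that have no nonzero outgoing weight. A network then has at most $(p+2)s$ nonzero parameters, in $O(n^2\log n)$ possible positions. Its values in layer $h$ are bounded by $V_h=\prod_{l<h}(p_l+1)$, and $V=V_{H+1}$ satisfies $\log V\lesssim\log^2n$. If the parameters of two networks differ by at most $\varepsilon$, their largest difference $\Delta_h$ in layer $h$ satisfies $\Delta_{h+1}\le(p_h+1)(\Delta_h+\varepsilon V_h)$. So their outputs differ by at most $(H+1)V\varepsilon$. Rounding at mesh $\varepsilon=\{n^2(H+1)V\}^{-1}$ gives $\exp\{O(s\log^2n)\}$ cells.

Rounding the $\phi_k$ gives $\exp\{O(m\log n)\}$ cells, which is already enough for \eqref{main} when $m\le s$. For general $m$, substitute $t=c+(u-c)\sin^2z$ to get
\[
\Lambda(t)=\sum_k\phi_k\binom mk(\sin z)^{2k}(\cos z)^{2(m-k)}=\sum_{|j|\le m}c_je^{2ijz},\qquad c_j\in\mathbb R.
\]
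On the line $\operatorname{Im}z=y$, the modulus is at most $D(|\sin z|^2+|\cos z|^2)^m=D\cosh^m(2y)\le De^{2my^2}$. Computing $c_j$ on the line $y=-j/(2m)$ yields $|c_j|\le De^{-j^2/(2m)}$. The terms with $|j|>\sqrt{6m\log n}$ therefore total $O(n^{-2})$. Rounding the other coefficients at mesh $n^{-3}$ gives $\exp\{O(\sqrt m\log^{3/2}n)\}$ cells.
\end{proof}

The third lemma corrects the bias of the Bernstein operator recursively, in the manner of \citet{Lorentz}.

\begin{lemma}\label{l:approx}
Some $\Lambda_*\in\mathcal C_m$ with $\phi_m\le\xi$ satisfies $\|\Lambda_*-\Lambda_0\|_\infty\lesssim m^{-r/2}$.
\end{lemma}

\begin{proof}
Rescale $[c,u]$ to $[0,1]$, and let $B_mf(x)=\E f(X/m)$ with $X\sim\mathrm{Bin}(m,x)$. We show by induction on $r$ that, uniformly over bounded sets of $f\in C^r$, there is $f_m$ with
\[
\|B_mf_m-f\|_\infty\lesssim m^{-r/2},\qquad\|f_m-f\|_{C^1}\lesssim m^{-1}.
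\]
Hoeffding's inequality gives $\E|X/m-x|^j\lesssim m^{-j/2}$. The function $m^{j/2}\E(X/m-x)^j$ is thus a bounded polynomial in $x$ of degree at most $j$, so its derivatives are also bounded uniformly in $m$. Its product $F_j$ with $f^{(j)}/j!$ is therefore bounded in $C^{r-j}$, and Taylor's formula reads
\[
B_mf=f+\sum_{j=2}^{r-1}m^{-j/2}F_j+O(m^{-r/2}).
\]
For $r\le2$, take $f_m=f$. Otherwise apply the induction hypothesis to each $F_j$ to obtain $F_{j,m}$, and take $f_m=f-\sum_jm^{-j/2}F_{j,m}$. Both bounds follow.

For $f=\Lambda_0$, (C5) makes $f_m$ increasing with values in $(0,\xi)$ when $m$ is large. The polynomial $\Lambda_*=B_mf_m$ has coefficients $f_m(k/m)$, as required.
\end{proof}

This ends the proof of the rate theorem. The remaining proofs concern its scope.

\begin{proof}[Proof of Theorem~\ref{t:unb}]
The approximant $\theta_*$ lies in $\Theta_\infty$, so $l_n^w(\tilde\theta)\ge l_n^w(\theta_*)$. The proof of Theorem~\ref{t:main} therefore applies on the event $\tilde\theta\in\Theta_D$. In (i), this event has probability arbitrarily close to one for large $D$.

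For (ii), we cover $\Theta_\infty$. The network count in Lemma~\ref{l:cover} did not use $D$, and it shows that $|g|\le V$. Put $\beta=n^{-2}e^{-V}$. The hypotheses make $e^{-G}$ Lipschitz on $[0,\infty)$, so replacing $\Lambda$ by $\Lambda+\beta$ changes $S_\theta$ by $O(n^{-2})$. Round each $\log(\phi_k+\beta)\in[-V-2\log n,\,n+1]$ at mesh $n^{-2}$. Within a cell, $\log(\Lambda+\beta)+g$ varies by $O(n^{-2})$, and hence so does $S_\theta$. Thus \eqref{oracle} holds with $\log N\lesssim(s+m)\log^2n\lesssim s\log^2n$.

Take $A=1$ in Lemma~\ref{l:curv}. By the intermediate value theorem, some $\mu$ makes $b=[\tilde g-\mu-g_0]$ have mean zero. Since $\min(|\hat\Lambda-\Lambda_0|,1)\lesssim|a|$ and $\min(|\hat g-g_0|,1)=|b|$, the lemma gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ex}]
Take $G(x)=x$, $p_s=1$, $K=1$, $[c,u]=[1,2]$ and $Z$ uniform on $[0,1]$. Let $g_0=0$, regarded as $\alpha$-H\"older, so that $\gamma_n=n^{-\alpha/(2\alpha+1)}$. With probability $\lambda>0$ the examination time $U$ is an independent uniform variable on $[1,2]$, and otherwise $U=1+Z$. Then $\|\cdot\|_2$ is the norm of $L^2[1,2]$. For centered $\theta$ near $\theta_0$ and $a=\log(\Lambda/\Lambda_0)$, Pinsker's inequality gives
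\[
\E\log(q_0/q_\theta)\gtrsim\E\{a(U)+g(Z)\}^2\ge\lambda(\|a\|_2^2+\|g\|_{L^2}^2),
\]
so (C6) holds. For polynomials $f$ of degree at most $m$ on $[1,2]$, we use the Markov and Nikolskii inequalities \citep[Chapter~4]{DL} in the form
\begin{equation}\label{poly}
\|f'\|_\infty\le2m^2\|f\|_\infty,\qquad\|f^{(j)}\|_\infty\le C_jm^{2j+1}\|f\|_2 .
\end{equation}

(i) We use the hypercube of \citet{Assouad} with infinitely many signs, as in \citet{AGK}. Let $\lambda=1$ and $\alpha=r+1$. For $k\ge2$, choose disjoint subintervals of $[1,2]$ of lengths $\ell_k\asymp1/(k\log^2k)$. On the $k$th, place a rescaled copy $\psi_k$ of one smooth bump, with height $\ell_k^r/\log k$. Then $\|\psi_k\|_{C^r}\to0$ and $\|\psi_k\|_2^2\asymp k^{-2r-1}(\log k)^{-4r-4}$. For small $\epsilon>0$, every $\Lambda_\omega(t)=t+\epsilon\sum_k\omega_k\psi_k(t)$ with $\omega_k=\pm1$ satisfies (C5).

Draw the signs independently and uniformly, and let $M=\lceil n^{1/(2r+1)}\rceil$. For $M<k\le2M$, the two sample laws that differ only in $\omega_k$ have Kullback--Leibler divergence $O(n\|\psi_k\|_2^2)=o(1)$. So, for any estimator, the sign of $\int(\hat\Lambda(t)-t)\psi_k(t)\,dt$ differs from $\omega_k$ with probability at least $1/2-o(1)$. With probability at least $1/3-o(1)$, at least a quarter of these $M$ signs are therefore wrong. Bessel's inequality then gives
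\[
\|\hat\Lambda-\Lambda_\omega\|_2\gtrsim n^{-r/(2r+1)}(\log n)^{-2r-2}.
\]
This exceeds the rate in \eqref{first} by a power of $n$. If \eqref{first} held for every fixed $\omega$, the probability of this event would tend to zero by dominated convergence, a contradiction.

(ii) Take $\alpha=1$, $r=6$, $\nu=1/100$ and $\Lambda_0(t)=t+\epsilon\sum_{k\ge2}k^{-15}P_k(t)$, where the $P_k$ are the orthonormal Legendre polynomials on $[1,2]$. By \eqref{poly}, (C5) holds with $\xi=3$ for small $\epsilon$. Let $\Lambda_*$ be the $L^2$ projection of $\Lambda_0$ on the closed cone $\mathcal C_m$, and let $\sigma_m=\|\Lambda_*-\Lambda_0\|_2$. Orthogonality and Lemma~\ref{l:approx} give $m^{-15}\lesssim\sigma_m\lesssim m^{-3}$. In particular, $\gamma_n\log^2n=o(\sigma_m)$.

The Legendre partial sum of $\Lambda_0$ of degree $m$ converges in $C^1$ and lies within $\sigma_m$ of $\Lambda_*$ in $L^2$. By \eqref{poly}, $\Lambda_*\to\Lambda_0$ uniformly and $\Lambda_*'$ stays bounded. Thus $b(z)=\log(\Lambda_0/\Lambda_*)(1+z)$ tends to zero uniformly, has $\|b\|_{L^2}\lesssim\sigma_m$, and lies in $\mathcal H$ for a large fixed $B$. Let $g_*$ approximate $b$ as in \eqref{net}. Then $\theta_*=(\Lambda_*,g_*)$ lies in $\mathcal N$ and in both sieves. Since $y\mapsto\exp(-e^y)$ is $1$-Lipschitz,
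\[
\rho^2(\theta_*)\le\E\{g_*(Z)-b(U-1)\}^2\lesssim\lambda\sigma_m^2+\gamma_n^2 .
\]
Inequality \eqref{oracle} holds for this comparator too, so $\rho(\hat\theta)\le C\sqrt\lambda\,\sigma_m+o_p(\sigma_m)$, with $C$ independent of $\lambda$. If \eqref{second} held, then with probability tending to one,
\[
\|e^{-\hat\Lambda}-e^{-\Lambda_0}\|_2\le\rho(\hat\theta)+\|\hat g\|_{L^2}\le2C\sqrt\lambda\,\sigma_m .
\]
On this event, $\{\hat\Lambda>4\}$ is empty or is an interval of length $O(m^{-6})$ ending at $2$. By \eqref{poly}, $\hat\Lambda(2)\le4+O(m^{-4})\hat\Lambda(2)$, so $\hat\Lambda\le5$. As $\hat\Lambda\in\mathcal C_m$, we get $\sigma_m\le\|\hat\Lambda-\Lambda_0\|_2\le2e^5C\sqrt\lambda\,\sigma_m$. This is false for small $\lambda$.

(iii) Take $\lambda=\alpha=1$, $r=16$, $\nu=1/100$ and $\Lambda_0(t)=1+(t-3/2)^3$. For $\Lambda\in\mathcal C_m$, the derivative $\Lambda'$ is a nonnegative combination of the functions $f(t)=(t-1)^k(2-t)^l$ with $k+l=m-1$. Each satisfies $f''(3/2)/f(3/2)=4\{(k-l)^2-k-l\}\le4m^2$. Hence $\Lambda'''(3/2)\le4m^2\Lambda'(3/2)$. Applying \eqref{poly} to $\Lambda-\Lambda_0$ gives
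\[
6-Cm^7\|\Lambda-\Lambda_0\|_2\le Cm^5\|\Lambda-\Lambda_0\|_2 .
\]
Every member of $\mathcal C_m$ therefore has error $\|\Lambda-\Lambda_0\|_2\gtrsim m^{-7}\gtrsim n^{-0.07}$, whereas \eqref{first} asserts $O_p(n^{-0.08})$.
\end{proof}

\end{document}
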